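# A short convergence proof for the inertial relaxed CQ algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Yu proved two strong convergence theorems for an inertial relaxed CQ algorithm. They concern a consistent split feasibility problem whose constraints are level sets of everywhere subdifferentiable convex functions, with subgradients bounded on bounded sets. We give one short proof of both theorems, under weaker conditions on the parameters. The proof shows that every sufficiently late step either contracts the distance to the minimum-norm solution or ends close to that solution. It needs no preliminary bound on the iterates and no auxiliary lemma on real sequences.

**Keywords.** Inertial method; Minimum-norm solution; Relaxed CQ algorithm; Split feasibility problem; Strong convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for an element of
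$$S=\{x\in C: Ax\in Q\}.$$
We treat the case
$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le 0\},$$
where $c$ and $q$ are proper convex functions. The following assumptions are in force throughout:

- (a1) $S\neq\emptyset$;
- (a2) $c$ and $q$ have a subgradient at every point;
- (a3) $\partial c$ and $\partial q$ are bounded on bounded sets.

Byrne's CQ algorithm [2] projects onto $C$ and $Q$. Yang [3] replaced these sets by half-spaces, López et al. [4] gave a step size that does not involve $\|A\|$, and Dang et al. [5] added inertia. Gibali, Mai and Vinh [6] obtained strong convergence for the following scheme. Starting from $x^0,x^1\in H_1$, set
$$
\left[\begin{array}{l}
w^k=x^k+\alpha_k(x^k-x^{k-1}),\\
v^k=P_{C_k}(w^k-\lambda_kA^*p^k),\\
x^{k+1}=(1-\beta_k-\gamma_k)w^k+\beta_kv^k .
\end{array}\right. \tag{1.1}
$$
Here $\beta_k,\gamma_k\in[0,1]$, $p^k=(I-P_{Q_k})Aw^k$, and
$$
\begin{aligned}
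C_k&=\{x: c(w^k)+\langle\xi^k,x-w^k\rangle\le0\}, &&\xi^k\in\partial c(w^k),\\
Q_k&=\{y: q(Aw^k)+\langle\zeta^k,y-Aw^k\rangle\le0\}, &&\zeta^k\in\partial q(Aw^k).
\end{aligned}
$$
The step size is
$$
\lambda_k=\frac{\rho_k\|p^k\|^2}{2D_k},\qquad D_k=\|A^*p^k\|^2+\|(I-P_{C_k})w^k\|^2,\qquad 0<\rho_k<4. \tag{1.2}
$$
If $D_k=0$, the value of $\lambda_k$ does not affect (1.1), and we take $\lambda_k=0$. The inertial parameter $\alpha_k\in[0,\theta]$, with $\theta<1$, is chosen so that
$$
\|w^k-x^k\|=\alpha_k\|x^k-x^{k-1}\|\le\varepsilon_k \tag{1.3}
$$
for a prescribed sequence $\varepsilon_k\geq0$.

Li, Wang and Yu [7, Theorems 3.1 and 3.2] proved that $\{x^k\}$ converges strongly to the minimum-norm element $z$ of $S$ provided that

- (b1) $\lim_k\varepsilon_k/\gamma_k=0$ (first theorem), or $\sum_k\varepsilon_k<\infty$ (second theorem);
- (b2) $\lim_k\gamma_k/(\beta_k(1-\beta_k-\gamma_k))=0$;
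- (b3) $\inf_k\rho_k(4-\rho_k)>0$;
- (b4) $\lim_k\gamma_k=0$ and $\sum_k\gamma_k=\infty$.

Their proof first bounds the iterates, separately for each theorem. That bound is used to estimate the effect of inertia on squared distances. A recursion is then derived, the upper limit of its remainder is analysed along subsequences, and Xu's lemma [8] is applied.

The other arguments we know for anchored iterations of this type also begin with boundedness. They finish with Maingé's lemma [9] or a related lemma on real sequences [10, 11]; see, for example, [12, Theorem 3.4] and, in finite dimensions, [13, Section 3.1]. Simplification of split feasibility methods is also the subject of [14], whose text was not available to us.

In this paper, the boundedness step, the squared estimate for the inertia and the sequence lemma are all dropped. We show that, under (b2) and (b3), for each $\eta>0$,
$$
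\|x^{k+1}-z\|\le\max\Big\{\eta,\ \Big(1-\frac{\gamma_k}{2}\Big)\|w^k-z\|\Big\}\quad\text{for all large }k. \tag{1.4}
$$
The reason is geometric. A step that fails to contract must end in the ball $\{x:\|x\|\le\|z\|\}$ with a small residual, and this ball meets $S$ only at $z$. Thus the failure of contraction supplies the only boundedness that is needed. Since (1.4) involves no squares, inertia is handled by the triangle inequality, and both theorems of [7] follow at once. The same proof allows the factor $1-\beta_k-\gamma_k$ in (b2) to be removed, provided that it is eventually nonnegative.

Several ingredients have earlier sources. Examining the steps at which a distance fails to decrease is Maingé's idea [9]. In continuous-time Tikhonov regularization, comparison with $\|z\|^2$ appears in [15], and case distinctions relative to a ball touching the solution set at $z$ appear in [16, 17]; see [18] for recent work on such ball conditions. The passage from the half-spaces to $C$ and $Q$ is the usual one [3, 7], and our final summation is the elementary argument behind [8]. Our contribution is the combination of these ideas into (1.4), without a prior bound on the iterates.

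## 2. Preliminary

We write $\rightharpoonup$ for weak convergence. Let $E$ be a nonempty closed convex subset of a real Hilbert space $H$. For $x\in H$ and $y\in E$, the projection $P_E$ satisfies
$$
\langle x-P_Ex,\,y-P_Ex\rangle\le0,\quad\text{or equivalently}\quad \langle x-P_Ex,\,x-y\rangle\ge\|x-P_Ex\|^2. \tag{2.1}
$$
If $x=\sum_it_iy_i$ is a finite convex combination in $H$, then expanding the squares gives
$$
\|x-y\|^2+\sum_it_i\|y_i-x\|^2=\sum_it_i\|y_i-y\|^2\qquad(y\in H). \tag{2.2}
$$

By (a2), $c$ and $q$ are finite and weakly lower semicontinuous. Indeed, if $y^k\rightharpoonup y$ and $\xi\in\partial c(y)$, then $c(y^k)\ge c(y)+\langle\xi,y^k-y\rangle\to c(y)$, and likewise for $q$. Hence $S$ is closed and convex, and $z=P_S(0)$ is well defined. By (2.1),
$$
\langle z,z-x\rangle\le0\qquad(x\in S). \tag{2.3}
$$

## 3. Convergence analysis

The subgradient inequality gives $z\in C_k$ and $Az\in Q_k$. By (2.1),
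$$
\langle A^*p^k,w^k-z\rangle\ge\|p^k\|^2. \tag{3.1}
$$
In particular, $D_k=0$ forces $p^k=0$, so for every $k$ we have
$$
2\lambda_kD_k=\rho_k\|p^k\|^2. \tag{3.2}
$$
We measure the residual of the $k$th step by
$$
R_k=\|u^k\|^2+2\lambda_k\|p^k\|^2,\qquad\text{where } u^k=w^k-v^k .
$$

**Lemma 3.1.** *Put $\kappa_k=1-\sqrt{\rho_k}/2$. If $\beta_k+\gamma_k\le1$, then*
$$
\|x^{k+1}-z\|^2\le(1-\gamma_k)\|w^k-z\|^2+\gamma_k\big(\|z\|^2-\|x^{k+1}\|^2\big)-\kappa_k\beta_kR_k. \tag{3.3}
$$

*Proof.* We omit the index $k$. Applying (2.1) to the projection that defines $v$, and then using (3.1), we get
$$
\langle u,v-z\rangle\ge\lambda\langle A^*p,v-z\rangle\ge\lambda\|p\|^2-\lambda\|A^*p\|\|u\|.
$$
By (3.2), $2\lambda\|A^*p\|^2\le\rho\|p\|^2$, so
$$
2\lambda\|A^*p\|\|u\|\le\sqrt\rho\,\sqrt{2\lambda}\,\|p\|\|u\|\le\tfrac12\sqrt\rho\,R .
$$
Therefore
$$
\|w-z\|^2-\|v-z\|^2=\|u\|^2+2\langle u,v-z\rangle\ge\kappa R .
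$$
Now $x^{k+1}$ is the convex combination of $w,v,0$ with weights $1-\beta-\gamma,\ \beta,\ \gamma$. By (2.2),
$$
\|x^{k+1}-z\|^2+\gamma\|x^{k+1}\|^2\le(1-\beta-\gamma)\|w-z\|^2+\beta\|v-z\|^2+\gamma\|z\|^2 .
$$
The last two displays give (3.3). □

Our conditions on the parameters are as follows:

- (c1) $\sum_k\max\{\varepsilon_k-\eta\gamma_k,0\}<\infty$ for every $\eta>0$;
- (c2) $\beta_k>0$ and $\beta_k+\gamma_k\le1$ for all large $k$, and $\lim_k\gamma_k/\beta_k=0$;
- (c3) $\inf_k\rho_k(4-\rho_k)>0$;
- (c4) $\sum_k\gamma_k=\infty$.

**Lemma 3.2.** *Under* (c2) *and* (c3), *inequality* (1.4) *holds for every $\eta>0$.*

*Proof.* Suppose that, for some $\eta>0$, the inequality fails on an infinite set $K$ of indices. We may assume that $\beta_k>0$ and $\beta_k+\gamma_k\le1$ on $K$. All bounds and limits below are taken along $K$.

Since $(1-\gamma_k/2)^2\ge1-\gamma_k$, we have $\|x^{k+1}-z\|^2>(1-\gamma_k)\|w^k-z\|^2$. Lemma 3.1 then gives
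$$
\gamma_k\|x^{k+1}\|^2+\kappa_k\beta_kR_k<\gamma_k\|z\|^2 .
$$
By (c3), both $\rho_k$ and $\kappa_k$ are bounded below by a positive constant. Hence
$$
\|x^{k+1}\|<\|z\|,\qquad R_k\le\frac{\gamma_k\|z\|^2}{\beta_k\kappa_k}\to0. \tag{3.4}
$$

In particular, $u^k\to0$. Since $\gamma_k\le\gamma_k/\beta_k\to0$, the identity $(1-\gamma_k)w^k=x^{k+1}+\beta_ku^k$ shows that $w^k$ is bounded and $w^k-x^{k+1}\to0$. As $z\in C_k$ and $Az\in Q_k$, the numbers $D_k\le(\|A\|^4+1)\|w^k-z\|^2$ are bounded. By (3.2), $\rho_k\|p^k\|^4\le R_kD_k\to0$, so $p^k\to0$.

The inclusions $v^k\in C_k$ and $Aw^k-p^k\in Q_k$, together with (a3), now yield
$$
c(w^k)\le\langle\xi^k,u^k\rangle\to0,\qquad q(Aw^k)\le\langle\zeta^k,p^k\rangle\to0 .
$$
Shrink $K$ so that $w^k\rightharpoonup\bar w$. Then $Aw^k\rightharpoonup A\bar w$, and $\bar w\in S$ by weak lower semicontinuity. Also $x^{k+1}\rightharpoonup\bar w$. By (3.4) and (2.3),
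$$
\eta^2<\|x^{k+1}-z\|^2\le2\langle z,z-x^{k+1}\rangle\to2\langle z,z-\bar w\rangle\le0,
$$
a contradiction. □

**Theorem 3.1.** *Assume* (a1)–(a3) *and* (c1)–(c4). *Then the sequence $\{x^k\}$ defined by* (1.1)–(1.3) *converges strongly to $z=P_S(0)$.*

*Proof.* Fix $\eta>0$ and put
$$
s_k=\max\{\|x^k-z\|-\eta,0\},\qquad b_k=\max\{\varepsilon_k-\eta\gamma_k/2,0\}.
$$
By (1.3),
$$
\Big(1-\frac{\gamma_k}2\Big)\|w^k-z\|\le\Big(1-\frac{\gamma_k}2\Big)(\eta+s_k)+\varepsilon_k\le\eta+\Big(1-\frac{\gamma_k}2\Big)s_k+b_k .
$$
Lemma 3.2 therefore gives $s_{k+1}\le(1-\gamma_k/2)s_k+b_k$ for all large $k$. Thus, for large $m$ and all $n\ge m$,
$$
s_{n+1}\le s_m\exp\Big(-\frac12\sum_{k=m}^n\gamma_k\Big)+\sum_{k=m}^\infty b_k .
$$
Let $n\to\infty$ and then $m\to\infty$. By (c4) and (c1), $s_n\to0$. Hence $\limsup_n\|x^n-z\|\le\eta$, and $\eta>0$ was arbitrary. □

**Corollary 3.1** ([7, Theorems 3.1 and 3.2])**.** *Assume* (a1)–(a3) *and* (b1)–(b4), *with either alternative in* (b1). *Then $\{x^k\}$ converges strongly to $P_S(0)$.*

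*Proof.* Each alternative in (b1) implies (c1), while (c3) and (c4) are contained in (b3) and (b4). It remains to check (c2). For large $k$, the quotient in (b2) is defined, so $\beta_k>0$ and $\beta_k+\gamma_k\ne1$. If $\beta_k+\gamma_k>1$, then $0<\beta_k(\beta_k+\gamma_k-1)\le\gamma_k$, so the quotient is at most $-1$. By (b2), this happens only finitely often. For all large $k$ we thus have $\beta_k+\gamma_k<1$ and
$$
0\le\frac{\gamma_k}{\beta_k}\le\frac{\gamma_k}{\beta_k(1-\beta_k-\gamma_k)}\to0. \qquad\square
$$

**Remark 3.1.** The two lemmas use no relation between $w^k$ and $x^k$, and the theorem uses only $\|w^k-x^k\|\le\varepsilon_k$. Theorem 3.1 therefore holds for every choice of $w^k$ that satisfies this bound.

## 4. Demonstration examples

The following examples concern the hypotheses only and are not used in the proof.

**Example 4.1.** Conditions (c1)–(c4) are strictly weaker than (b1)–(b4). Take $\rho_k=2$, $\gamma_k=1/(k+1)$, $\beta_k=1-\gamma_k$, and
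$$
\varepsilon_k=\frac{\gamma_k}{\log(k+1)}+\begin{cases}1/k,&k\text{ is a perfect square},\\0,&\text{otherwise}.\end{cases}
$$
The first term is $o(\gamma_k)$ and the second is summable, so (c1) holds. Conditions (c2)–(c4) are immediate. However, $\sum_k\varepsilon_k=\infty$ and $\varepsilon_k/\gamma_k>1$ at every square, so both alternatives in (b1) fail. The quotient in (b2) is undefined.

**Example 4.2.** The limit in (c2) cannot be replaced by a small positive upper bound on $\gamma_k/\beta_k$. Let $H_1=H_2=\mathbb R$, $A=I$, $c(x)=1-x$ and $q\equiv-1$, so that $S=[1,\infty)$. For any $L>0$, take
$$
\alpha_k=\varepsilon_k=0,\qquad\rho_k=2,\qquad\gamma_k=\frac1{(L+1)(k+1)},\qquad\beta_k=L\gamma_k .
$$
All hypotheses of Theorem 3.1 hold, except that $\gamma_k/\beta_k\equiv1/L$. Whenever $x^k\le1$, we have $v^k=1$ and $x^{k+1}=x^k+\gamma_k(L-(L+1)x^k)$. Starting from $x^1=L/(L+1)$, the sequence is therefore constant and lies outside $S$.
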